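\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Feedback Diagonalization of Discrete Linear Ensemble Systems with Complex Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study countably many scalar systems $\dot x_n=a_nx_n+b_nu$ with one shared input, on the state space $\ell^p$ or $c_0$. We ask when a bounded feedback makes the closed-loop generator similar to a diagonal operator with entries in the closed left half-plane. For $a_n>0$ and negative real poles, Bosnich and Chen gave necessary conditions and stronger sufficient ones. We allow any bounded complex sequence $(a_n)$ and show that the boundedness of one explicit Cauchy-type matrix is always necessary. It is also sufficient if $p<2$, or if the strictly stable $a_n$ form a porous set, as happens when all $a_n$ are real or none has negative real part. For $2\le p<\infty$ it is not sufficient without some such restriction. When $|\arg a_n|\le\theta<\pi/2$, we determine all pole sequences in the closed left half-plane that can be assigned in diagonal form, which closes the gap left by Bosnich and Chen. Finally, feedback diagonalizability is equivalent to stabilizability on $\ell^1$, whereas on each $\ell^p$ with $1<p<\infty$ some ensemble with complex $a_n$ is stabilizable but not feedback diagonalizable.
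\end{abstract}

\section{Introduction}
An ensemble system is a large family of dynamical systems that all receive the same control signal. When the family is infinite, moving the closed-loop poles into the left half-plane does not by itself produce stability. It does if the closed-loop generator is also diagonalizable. Chen \cite{Chen} used this observation to stabilize countable ensembles of scalar systems with positive growth rates. Bosnich and Chen \cite{BC} then asked which such ensembles, and which poles, admit a diagonalizing feedback, and they gave partial answers. We answer both questions in their setting, and the first one for a much larger class of ensembles, whose members may oscillate and need not be unstable.

\subsection{Problem formulation}
Let $X=\ell^p$ with $1\le p\le\infty$, or let $X=c_0$, in which case we put $p=\infty$. Let $q$ be the conjugate exponent and $(e_n)$ the unit sequences. Given complex sequences $a\in\ell^\infty$ and $b\in X$, consider
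\begin{equation}\label{ens}
\dot x_n(t)=a_nx_n(t)+b_nu(t),\qquad n\in\N .
\end{equation}
A feedback $u=kx$ with $k\in X^*$ yields the generator
\[
T_k:=A+bk,\qquad A:=\diag(a_n).
\]
We write $k_n:=ke_n$, but do not assume that $k$ is determined by these numbers. Let $H:=\{z\in\C\mid\re z\le0\}$.

\begin{definition}
The ensemble \eqref{ens} is \textbf{feedback diagonalizable} if there are $k\in X^*$, a bounded invertible operator $P$ on $X$, and $\Lambda=\diag(\lambda_n)$ with all $\lambda_n\in H$, such that $T_kP=P\Lambda$. It is \textbf{stabilizable} if $\sup_{t\ge0}\|e^{tT_k}\|<\infty$ for some $k\in X^*$. If in addition $e^{tT_k}x\to0$ for every $x\in X$, the closed loop is \textbf{asymptotically stable}.
\end{definition}

Since $e^{tT_k}=Pe^{t\Lambda}P^{-1}$, a diagonalizing feedback stabilizes. It does so asymptotically if $X\neq\ell^\infty$ and all $\re\lambda_n<0$.

We call an infinite matrix $Z$ \emph{bounded} if the $\ell^p$ operator norms of its finite submatrices have a finite supremum $\|Z\|$. Its columns then lie in $\ell^p$ and its rows in $\ell^q$, with norms at most $\|Z\|$. It acts boundedly on $\ell^p$, and on $c_0$ if its columns are null sequences. Composition of such operators is given by the matrix product. Boundedness passes to entrywise conjugates and real parts, and to every matrix dominated entrywise by a nonnegative bounded one. The constants implied by $\lesssim$ and $\asymp$ never depend on indices, truncations or time.

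\subsection{Literature review}
The closest works are \cite{Chen,BC}, recalled below. Spectrum and Riesz basis assignment by scalar feedback has a long history for unbounded generators with discrete spectrum \cite{Sun,XS}, and similarity to a damped generator underlies Fredholm backstepping \cite{GHMXZ}. Our setting differs in that $A$ is bounded and infinitely many unstable eigenvalues may accumulate on the imaginary axis.

On $\ell^2$, eigenvectors of rank-one perturbations of normal operators can be studied as reproducing kernels in spaces of discrete Cauchy transforms; see Baranov \cite{Bar}. Belov, Mengestie and Seip \cite{BMS} showed that the inverse of such a transform is again a Cauchy transform, and they found geometric invertibility criteria for lacunary nodes. The case of Theorem~\ref{thm:poles} with $X=\ell^2$ and lacunary $(a_n)$ is a problem of their type, and we make no claim of priority for that case.

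Several of our tools are classical. Reflecting unstable poles in the imaginary axis is the familiar effect of minimum-energy control. The Gram matrix argument in \S\ref{sub:mirror} comes from the theory of Carleson interpolating sequences \cite{Nik}. The passage from finite Cauchy matrices \cite{Sch} to infinite ones follows \cite{Chen,BC}. The example in \S\ref{sub:sharp} uses the mechanism behind rank-one perturbations without eigenvalues \cite{Sta,Kla}. The example in \S\ref{sec:gap} is in the spirit of semigroups built on conditional bases \cite{BaC}.

\subsubsection{Results from the prior work}
A positive sequence $(x_n)$ \emph{uniformly exponentially decays} \cite{BC} if $x_m/x_n\lesssim r^{m-n}$ for some $r<1$ and all $m\ge n$. Following \cite{Chen}, Ackermann's gain for the poles $\lambda=(\lambda_n)$ is
\begin{equation}\label{ack}
k_n(\lambda):=-\frac{a_n-\lambda_n}{b_n}\prod_{m\ne n}\frac{a_n-\lambda_m}{a_n-a_m}.
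\end{equation}
We also put
\[
g_n:=\frac{|a_n|+|\lambda_n|}{|b_n|}.
\]
Suppose that $a_n>0>\lambda_n$, with both sequences in order of decreasing modulus. Theorem 1.4 of \cite{BC} says that if $k(\lambda)\in X^*$ and $T_{k(\lambda)}$ is diagonalizable, then:
\begin{enumerate}[(C1),nosep]
\item $\sup a_{n+1}/a_n<1$ and $\sup\lambda_{n+1}/\lambda_n<1$;
\item $(|b_n|)$ uniformly exponentially decays;
\item $(g_n)$ uniformly exponentially decays.
\end{enumerate}
Under the extra hypothesis $\inf a_{n+1}/a_n>0$, it also gives:
\begin{enumerate}[(C1),start=4,nosep]
\item $(a_n/|b_n|)$ uniformly exponentially decays;
\item $|\lambda_n|\asymp a_n$.
\end{enumerate}
Conversely, Theorem 1.5 of \cite{BC} obtains diagonalizability from (C1)--(C4) and a strengthening (C5*) of (C5), which amounts to $\sum_n\bigl||\lambda_n|/a_n-1\bigr|<\infty$.

\subsection{Main results}
Our first question places no restriction on the signs or arguments of the $a_n$.
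\begin{enumerate}[(Q1)]
\item Which ensembles are feedback diagonalizable?
\end{enumerate}
Let $U:=\{j\mid\re a_j>0\}$. The answer is expressed by the following condition.
\begin{enumerate}[(D)]
\item For each $j\in U$ we have $b_j\ne0$ and $a_n\ne a_j$ for all $n\ne j$, and the matrix
\[
C=[C_{nj}]_{n\in\N,\,j\in U},\qquad C_{nj}:=\frac{b_n}{b_j}\,\frac{\re a_j}{a_n-a_j}\ \ (n\ne j),\qquad C_{jj}:=0,
\]
is bounded.
\end{enumerate}
For $p=1$ and $p=\infty$, boundedness is a uniform bound on the absolute column sums and row sums, respectively. For other $p$ it is a two-weight inequality for a discrete Cauchy transform.

A subset of $\C$ is \emph{porous} if, for some $\delta>0$, every closed disc of any radius $\rho$ contains a point at distance at least $\delta\rho$ from the set. Any subset of finitely many lines is porous, including the empty set.

\begin{theorem}\label{thm:main}
Let $a\in\ell^\infty$ and $b\in X$ be complex sequences.
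\begin{enumerate}
\item If the ensemble is feedback diagonalizable, then \textup{(D)} holds, and every diagonalizing $P$ satisfies $\|C\|\le2\|P\|\|P^{-1}\|$.
\item Suppose that $p<2$, or that $\{a_n\mid\re a_n<0\}$ is porous. If \textup{(D)} holds, then the ensemble is feedback diagonalizable. If moreover all $\re a_n\ge0$, the gain
\begin{equation}\label{mirror}
k_n=-\frac{2\re a_n}{b_n}\prod_{m\in U\setminus\{n\}}\frac{a_n+\bar a_m}{a_n-a_m}\quad(n\in U),\qquad k_n=0\quad(n\notin U)
\end{equation}
lies in $\ell^q$ and makes $T_k$ similar to $\diag(-\bar a_n)$.
\item For each $X=\ell^p$ with $2\le p<\infty$, some ensemble satisfies \textup{(D)} and is not feedback diagonalizable.
\end{enumerate}
\end{theorem}

Thus (D) is necessary and sufficient for all real ensembles, and for all complex ensembles without strictly stable members. In the latter case, if any feedback diagonalizes, then so does the one that reflects the poles.

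Exponential decay is not needed for complex $a_n$. For example, let $(\omega_n)=(\frac12,\frac14,\frac34,\frac18,\dots)$ list the dyadic rationals in $(0,1)$, and let $a_n=n^{-6}+\ii\omega_n$ and $b_n=n^{-3}$. Then $|\omega_n-\omega_j|\ge1/(2\max(n,j))$ for $n\neq j$, so $|C_{nj}|\le2n^{-2}j^{-2}$. This ensemble is feedback diagonalizable on every $X$, although $A$ is not even compact.

\begin{enumerate}[(Q2)]
\item Which poles can be assigned in diagonal form?
\end{enumerate}
We answer this when the $a_n$ lie in a sector:
\begin{equation}\label{sector}
a_n\ne0\quad\text{and}\quad|\arg a_n|\le\theta<\pi/2\qquad\text{for all }n\in\N .
\end{equation}
Call a sequence $(z_n)$ of nonzero numbers \emph{separated} if $|z_n-z_m|\gtrsim\max(|z_n|,|z_m|)$ for $n\ne m$. Define
\[
w_n:=\prod_{m<n}\frac{|\lambda_m|}{|a_m|}.
\]

\begin{theorem}\label{thm:poles}
Assume \eqref{sector}, let $\lambda_n\in H$ for all $n$, and let $(|a_n|)$ and $(|\lambda_n|)$ be nonincreasing. There is a $k\in X^*$ such that $T_k$ is similar to $\diag(\lambda_n)$ if and only if the following hold:
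\begin{enumerate}[\textup{(P1)},leftmargin=3.25em]
\item $(a_n)$ and $(\lambda_n)$ are separated, and all $b_n\ne0$;
\item $(|b_n|)$ and $(g_n)$ uniformly exponentially decay;
\item $(|b_n|/w_n)$ and $(g_nw_n)$ uniformly exponentially decay.
\end{enumerate}
In that case the gain \eqref{ack} lies in $\ell^1$ and is such a $k$.
\end{theorem}

The ordering costs no generality, because similarity forces both sequences to be nowhere zero and to tend to zero (Proposition~\ref{prop:first}).

In the setting of \cite{BC}, (P1) and (P2) are (C1)--(C3), so (P3) is exactly what was missing. Condition (C5*) implies $w_n\asymp1$, in which case (P3) repeats (P2). To see the difference, take $a_n=\rho^n$ and $b_n=\rho^{sn}$ with $\rho,s\in(0,1)$, and $\lambda_n=-\xi a_n$ with $\re\xi\ge0$. These poles can be assigned in diagonal form exactly when $\rho^{s}<|\xi|<\rho^{s-1}$. In contrast, (C1)--(C5) hold for every $\xi>0$, and (C5*) holds only for $\xi=1$.

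Proposition~\ref{prop:first} and the choice $\lambda_n=-\bar a_n$ in Theorem~\ref{thm:poles} give the next corollary. In particular, (C4) is necessary without the extra hypothesis of \cite{BC}.

\begin{corollary}
Under \eqref{sector}, the ensemble is feedback diagonalizable if and only if $(a_n)$ is separated, all $b_n\neq0$, and $(|b_n|)$ and $(|a_n/b_n|)$ uniformly exponentially decay once the systems are ordered by nonincreasing $|a_n|$.
\end{corollary}

The paper \cite{BC} closes by asking whether its conditions are already forced by stabilizability. We treat the analogue of this question for complex ensembles.
\begin{enumerate}[(Q3)]
\item Is every stabilizable ensemble feedback diagonalizable?
\end{enumerate}

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item If $X=\ell^1$, then for any $a\in\ell^\infty$ and $b\in X$, stabilizability, feedback diagonalizability and \textup{(D)} are equivalent.
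\item If $X=\ell^p$ with $1<p<\infty$, there is an ensemble with complex $a_n$, all with $\re a_n>0$, that admits an asymptotically stable closed loop but is not feedback diagonalizable.
\end{enumerate}
\end{theorem}

\begin{remark}
Item 1 of Theorem~\ref{thm:main} and the necessity part of Theorem~\ref{thm:poles} hold, with the same proofs, on the space $c$ of convergent sequences when $a\in c$. As in \cite{BC}, no sufficient condition for diagonalizability is claimed on $c$.
\end{remark}

Sections \ref{sec:main}, \ref{sec:poles} and \ref{sec:gap} prove the three theorems in order.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Write $y_n:=\re a_n$ and $S:=\N\setminus U$. If $U$ is empty, then (D) is vacuous and $k=0$ diagonalizes, so assume that it is not. Item 1 is proved directly in \S\ref{sub:nec}.

To prepare for item 2, assume (D) and let $K:=\|C\|$ and $K_1:=\sqrt{1+4K^2}$. For distinct $n,j\in U$ we have $y_ny_j/|a_n-a_j|^2=|C_{nj}C_{jn}|\le K^2$ and $|a_n+\bar a_j|^2=|a_n-a_j|^2+4y_ny_j$. Hence
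\begin{equation}\label{sep}
y_n+y_j\le|a_n+\bar a_j|\le K_1|a_n-a_j|.
\end{equation}
For $n\in S$ and $j\in U$, we trivially have $y_j\le|a_n-a_j|$.

In proving item 2 we may conjugate by a diagonal operator with unimodular entries, and so assume that $b_n\ge0$. For $n\in\N$ and $j\in U$, set
\[
\gamma_j:=\frac{y_j}{b_j},\qquad\Delta_{nj}:=\frac{y_j}{y_j+|a_n-a_j|},\qquad E_{nj}:=\frac{b_n}{b_j}\Delta_{nj}^2 .
\]
Then $\Delta_{nj}\asymp y_j/|a_n-a_j|$ for $n\ne j$. Also $\gamma\in\ell^q$, since $\gamma_j\lesssim|C_{nj}|$ for any fixed $n\in U$ and all $j\ne n$.

The proof rests on three propositions. The first allows us to move the nodes of $C$.

\begin{proposition}\label{prop:E}
If \textup{(D)} holds, then the nonnegative matrix $E$ is bounded.
\end{proposition}

The second inverts an infinite Cauchy matrix, and will be used again in \S\ref{sec:poles}. Let $\mathcal I\subseteq\N$, and let $a_n,\lambda_n$ ($n\in\mathcal I$) be bounded and all distinct. For a truncation $F=\mathcal I\cap[1,N]$ and $n\in F$, put
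\[
\pi_n^F:=\prod_{m\in F\setminus\{n\}}\frac{a_n-\lambda_m}{a_n-a_m},\qquad
\tilde\pi_n^F:=\prod_{m\in F\setminus\{n\}}\frac{\lambda_n-a_m}{\lambda_n-\lambda_m}.
\]

\begin{proposition}\label{prop:inv}
Consider the ensemble indexed by $\mathcal I$, with all $b_n\ne0$. Suppose that $\pi_n^F\to\pi_n$ and $\tilde\pi_n^F\to\tilde\pi_n$ as $N\to\infty$, and that $|\pi_n^F|\lesssim w_n$ and $|\tilde\pi_n^F|\lesssim1/w_n$ for some positive numbers $w_n$. Suppose also that the matrices
\begin{equation}\label{PP}
P_{nj}:=\frac{b_n}{b_j}\,\frac{a_j-\lambda_j}{a_n-\lambda_j},\qquad
P^\sharp_{nj}:=\frac{b_nw_j}{b_jw_n}\,\frac{a_j-\lambda_j}{a_j-\lambda_n}
\end{equation}
are bounded, with null columns if $X=c_0$. Then $P$ is invertible, the gain $k_n:=-(a_n-\lambda_n)\pi_n/b_n$ lies in $\ell^q$, and $T_kP=P\Lambda$.
\end{proposition}

The third treats the unstable systems on their own.

\begin{proposition}\label{prop:M}
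If \textup{(D)} holds, then the hypotheses of Proposition~\ref{prop:inv} are met with $\mathcal I=U$, $\lambda_n=-\bar a_n$ and $w_n=1$. In particular,
\begin{equation}\label{M}
M:=\left[\frac{2b_n\gamma_j}{a_n+\bar a_j}\right]_{n,j\in U}
\end{equation}
is bounded and invertible.
\end{proposition}

We prove these in \S\ref{sub:E}--\S\ref{sub:mirror}, attach the remaining systems in \S\ref{sub:suff}, and prove item 3 in \S\ref{sub:sharp}.

\subsection{Proof of item 1}\label{sub:nec}
Let $T_kP=P\Lambda$ and $Q:=P^{-1}$. For $j\in U$, the operator $a_j-T_k$ is invertible, and $x:=(a_j-T_k)^{-1}e_j$ satisfies
\[
(a_j-a_n)x_n-b_n\,kx=\delta_{nj}.
\]
Taking $n=j$ gives $b_j\ne0$ and $kx=-1/b_j$. Hence $(a_n-a_j)x_n=b_n/b_j$ for $n\ne j$. If $a_n=a_j$, this would give $b_n=0$ with $n\in U$, which we have just excluded. Therefore
\begin{equation}\label{res}
C_{nj}=\bigl(y_j(a_j-T_k)^{-1}e_j\bigr)_n\qquad(n\ne j).
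\end{equation}
Let $R$ be the matrix with columns $y_j(a_j-T_k)^{-1}e_j$, $j\in U$. It suffices to show that $\|R\|\le\|P\|\|Q\|$, since deleting the diagonal at most doubles the norm.

Let $\tau:=Qb$ and $Q_{ij}:=(Qe_j)_i$. Applying $\Lambda Q=QA+\tau k$ to $e_j$ gives
\begin{equation}\label{Q}
Q_{ij}=\frac{\tau_ik_j}{\lambda_i-a_j}\qquad(j\in U).
\end{equation}
Take $x$ with finite support in $U$, and choose $\tilde x$ with $|\tilde x_j|=|x_j|$ and $k_j\tilde x_j=|k_jx_j|$. We have $Q(a_j-T_k)^{-1}=(a_j-\Lambda)^{-1}Q$ and $y_j\le\re(a_j-\lambda_i)$. Thus, for every $i$,
\[
|(QRx)_i|\le|\tau_i|\sum_j\frac{y_j|k_jx_j|}{|a_j-\lambda_i|^2}
\le|\tau_i|\re\sum_j\frac{|k_jx_j|}{a_j-\lambda_i}\le|(Q\tilde x)_i| .
\]
It follows that $\|Rx\|\le\|P\|\|Q\tilde x\|\le\|P\|\|Q\|\|x\|$. \qed

\subsection{Proof of Proposition \ref{prop:E}}\label{sub:E}
We use the following consequence of Besicovitch's covering theorem \cite[Theorem 2.19]{Mat}. For a Radon measure $\mu$ on $\C$, let $\mathcal M\phi(z)$ be the supremum of the $\mu$-averages of $|\phi|$ over closed discs centered at $z$. For $1<s'\le\infty$, the operator $\mathcal M$ is bounded on $L^{s'}(\mu)$, with a bound independent of $\mu$.

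\begin{lemma}\label{lem:max}
Let $1\le s\le2$, and let $u_n>0$ satisfy $\sum_{n\in U}(u_n\Delta_{nj}/u_j)^s\le L$ for all $j\in U$. Then $[u_n\Delta_{nj}^2/u_j]_{n,j\in U}$ is bounded on $\ell^s$.
\end{lemma}

\begin{proof}
Restrict all indices to a finite subset of $U$, and let $s'$ be conjugate to $s$. Given $x_n\ge0$, put $\mu:=\sum_nu_n^s\delta_{a_n}$ and $\phi(a_n):=x_nu_n^{1-s}$, so that $\|\phi\|_{L^{s'}(\mu)}=\|x\|_{s'}$. As a function of $a_n$, the kernel $\Delta_{nj}^2$ is a positive superposition of indicators of discs centered at $a_j$. Also $\Delta_{nj}^2\le\Delta_{nj}^s$. Hence
\[
\frac1{u_j}\sum_nx_nu_n\Delta_{nj}^2\le\frac{\mathcal M\phi(a_j)}{u_j}\sum_nu_n^s\Delta_{nj}^2\le L\,u_j^{s-1}\mathcal M\phi(a_j).
\]
The $\ell^{s'}$ norm of the right side is $L\|\mathcal M\phi\|_{L^{s'}(\mu)}\lesssim\|x\|_{s'}$. So the transposed matrix is bounded on $\ell^{s'}$.
\end{proof}

For $n\ne j$, computing the real part of $C_{nj}=b_n\gamma_j/(a_n-a_j)$ gives
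\begin{equation}\label{real}
E_{nj}\le\frac{b_n\gamma_jy_j}{|a_n-a_j|^2}=\frac{b_n\gamma_jy_n}{|a_n-a_j|^2}-\re C_{nj}.
\end{equation}
If $n\in S$, then $y_n\le0$ and so $E_{nj}\le-\re C_{nj}$. The block of $E$ with rows in $S$ is therefore bounded.

Now let $n,j\in U$. For $p\le2$, apply Lemma~\ref{lem:max} with $s=p$ and $u=b$. Its hypothesis follows from the column bounds for $C$, because $b_n\Delta_{nj}/b_j\le|C_{nj}|$ for $n\ne j$.

For $p>2$, apply it with $s=q$ and $u=\gamma$. Now the hypothesis follows from the row bounds, because $\gamma_n\Delta_{nj}/\gamma_j\le|C_{jn}|$ for $n\neq j$. After transposing, we find that $[\gamma_j\Delta_{jn}^2/\gamma_n]_{n,j\in U}$ is bounded on $\ell^p$. Up to a constant, this matrix dominates the first term on the right of \eqref{real}, which equals $(\gamma_j/\gamma_n)\,y_n^2/|a_n-a_j|^2$. Since $\re C$ is bounded and $E_{jj}=1$, it follows that $E$ is bounded. \qed

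\subsection{Proof of Proposition \ref{prop:inv}}
Let $\sigma_j:=(\lambda_j-a_j)/b_j$. Entrywise, $P\Lambda-AP=b\sigma$. Also $\sigma\in\ell^q$, since $|\sigma_j|\lesssim|P_{nj}|$ for any fixed $n$.

For a truncation $F$, let $P^F$ be the corresponding submatrix of $P$, and define
\[
Q^F_{jn}:=(w_j\tilde\pi_j^F)\,P^\sharp_{jn}\,(\pi_n^F/w_n)\qquad(j,n\in F).
\]
Consider the partial fraction expansion
\[
\phi(z):=\prod_{m\in F}\frac{z-a_m}{z-\lambda_m}=1-\sum_{j\in F}\frac{(a_j-\lambda_j)\tilde\pi_j^F}{z-\lambda_j}.
\]
It shows that
\[
(P^FQ^F)_{mn}=\frac{b_m}{b_n}(a_n-\lambda_n)\pi_n^F\,\phi[a_m,a_n],
\]
where $\phi[\cdot,\cdot]$ is the divided difference. This divided difference is zero for $m\ne n$, and it equals $\phi'(a_n)=1/((a_n-\lambda_n)\pi_n^F)$ for $m=n$. Thus $P^FQ^F=Q^FP^F=I$. Moreover, $\phi(a_n)=0$ gives
\[
\sum_{j\in F}\sigma_jQ^F_{jn}=-(a_n-\lambda_n)\pi_n^F/b_n .
\]

The entrywise limit $Q$ of $Q^F$ is bounded, being $P^\sharp$ multiplied on both sides by bounded diagonal matrices. We have $|Q^F_{jn}|\lesssim|P^\sharp_{jn}|$, and the rows and columns of $P$ and $P^\sharp$ lie in $\ell^q$ and $\ell^p$, respectively. By H\"older's inequality and dominated convergence, the three identities pass to the limit:
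\[
PQ=QP=I,\qquad\sigma Q=k .
\]
Hence $k\in\ell^q$ and $T_kP=AP+b\sigma=P\Lambda$. \qed

\subsection{Proof of Proposition \ref{prop:M}}\label{sub:mirror}
We first record a perturbation estimate. Suppose that $n\ne j$, $|\lambda-a_j|\le3y_j$ and $|a_n-\lambda|\ge\delta y_j$. Then $y_j+|a_n-a_j|\le(1+4/\delta)|a_n-\lambda|$, and so
\begin{equation}\label{move}
\left|\frac{b_n\gamma_j}{a_n-\lambda}-C_{nj}\right|=\frac{b_n\gamma_j|\lambda-a_j|}{|a_n-\lambda||a_n-a_j|}\lesssim E_{nj},
\end{equation}
with a constant depending only on $\delta$ and $K$.

Take $\lambda=-\bar a_j$ and $\delta=1$. Since $M_{jj}=1$, Proposition~\ref{prop:E} shows that $M$ is bounded. In \eqref{PP} we have $P=M$, and $P^\sharp$ is its entrywise conjugate. Each column of these matrices is dominated by a multiple of $b$, and is therefore null if $X=c_0$.

It remains to consider the products. Here $\tilde\pi_n^F=\overline{\pi_n^F}$, and the factors of $\pi_n^F$ are $1+2y_m/(a_n-a_m)$. The products converge, by \eqref{sep} and because $\sum_{m\in U}y_m=\sum_{m\in U}b_m\gamma_m<\infty$.

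To bound them, note that conjugation by $\diag(b_n/\sqrt{y_n})$ carries the Hermitian matrix
\[
G^F:=\left[\frac{2\sqrt{y_ny_j}}{a_n+\bar a_j}\right]_{n,j\in F}
\]
to $M^F$. The $\ell^2$ norm of $G^F$ is thus the spectral radius of $M^F$, which is at most $\|M\|$. Consequently $\sum_m|G^F_{nm}|^2\le\|M\|^2$, and \eqref{sep} gives
\[
|\pi_n^F|^2=\prod_{m\in F\setminus\{n\}}\left(1+\frac{4y_ny_m}{|a_n-a_m|^2}\right)\le\exp\bigl(K_1^2\|M\|^2\bigr).
\]
This completes the proof. \qed

\subsection{Proof of item 2}\label{sub:suff}
Fix $\epsilon>0$ with $2\epsilon K_1<1$ and $16\epsilon\|E\|\|M^{-1}\|<1$. For $j\in U$ we shall choose $\lambda_j$, different from every $a_n$, in the disc
\begin{equation}\label{disc}
|\lambda_j+\bar a_j|\le\epsilon y_j .
\end{equation}
Then $\lambda_j\in H$ and $|\lambda_j-a_j|\le3y_j$. Put
\[
P_{nj}:=\frac{2b_n\gamma_j}{a_n-\lambda_j},\quad\sigma_j:=-2\gamma_j\quad(j\in U);\qquad
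Pe_j:=e_j,\quad\lambda_j:=a_j,\quad\sigma_j:=0\quad(j\in S).
\]
Entrywise, $P\Lambda-AP=b\sigma$, and
\[
P=\begin{pmatrix}P_{UU}&0\\P_{SU}&I\end{pmatrix}.
\]
For $n,j\in U$ we have $|a_n-\lambda_j|\ge\frac12|a_n+\bar a_j|$ and $|a_n+\bar a_j|\ge\frac12(y_j+|a_n-a_j|)$. These give $|P_{nj}-M_{nj}|\le16\epsilon E_{nj}$. So $P_{UU}$ is invertible for every choice satisfying \eqref{disc}. If we can also make $P_{SU}$ bounded, then $P$ is invertible and $k:=\sigma P^{-1}$ satisfies $T_kP=P\Lambda$.

\medskip\noindent\emph{Case 1: the strictly stable $a_n$ form a porous set.} The disc \eqref{disc} is at distance at least $y_j/2$ from the imaginary axis. By porosity we can choose $\lambda_j$ in it with $|a_n-\lambda_j|\ge\delta y_j$ for all $n\in S$, where $\delta>0$ does not depend on $j$. Then $P_{SU}$ is bounded by \eqref{move}. Each of its columns is dominated by a multiple of $b$, which covers $X=c_0$.

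If all $\re a_n\ge0$, we may take $\lambda_j=-\bar a_j$. Then $P_{UU}=M$, and $k$ is $\sigma M^{-1}$ on $U$ and zero on $S$. By Propositions \ref{prop:inv} and \ref{prop:M}, this is \eqref{mirror}. Note that $\lambda_j=a_j=-\bar a_j$ for $j\in S$ as well.

\medskip\noindent\emph{Case 2: $p<2$.} The discs $D_j:=\{z\mid|z+\bar a_j|\le2\epsilon y_j\}$ are pairwise disjoint by \eqref{sep}. If $a_n\in D_j$, then $|a_n-a_j|\le3y_j$, so
\[
\sum_{n:\,a_n\in D_j}(b_n/b_j)^p\le(3K)^p .
\]
For any point $z$, the area average of $|z-\lambda|^{-p}$ over $\lambda$ in the disc \eqref{disc} is at most $\frac2{2-p}(\epsilon y_j)^{-p}$. We can therefore choose $\lambda_j$ in that disc, different from every $a_n$, with
\[
\sum_{n:\,a_n\in D_j}|P_{nj}|^p\le\frac2{2-p}\left(\frac{6K}{\epsilon}\right)^p .
\]
The entries of $P_{SU}-2C_{SU}$ with $a_n\in D_j$ now form a matrix whose columns have disjoint supports and uniformly bounded $\ell^p$ norms. That matrix is bounded. For the other entries $|a_n-\lambda_j|\ge\epsilon y_j$, and \eqref{move} applies. Hence $P_{SU}$ is bounded. \qed

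\subsection{Proof of item 3}\label{sub:sharp}
Let $2\le p<\infty$. The unstable systems are the pairs $(4^{-j},2^{-j})$, $j\ge1$. For each $m\ge1$, let $N_m:=2^{4^m}$ and
\[
\Gamma_m:=\{z\in N_m^{-1}(\mathbb Z+\ii\mathbb Z)\mid\re z<0,\ |z|\le2\},
\]
and add one stable system $\bigl(z,\,(2^{-m}N_m^{-2})^{1/p}|z|\bigr)$ for each $z\in\Gamma_m$.

Since $\Gamma_m$ has $O(N_m^2)$ points, $(b_n/|a_n|)_{n\in S}\in\ell^p$. The entry of $C$ joining the $i$th and $j$th unstable systems is $O(2^{-|i-j|})$. The entry joining a stable system $n$ to the $j$th unstable one has modulus at most $2^{-j}b_n/|a_n|$. So (D) holds.

We claim that if $T_kx=\lambda x$ with $\lambda\in H$ and $|\lambda|\le1$, then $kx=0$. Otherwise, the equation $(\lambda-a_n)x_n=b_n\,kx$ shows that $\lambda$ differs from every $a_n$ and that $(b_n/(\lambda-a_n))\in\ell^p$. The unstable systems rule this out for $\lambda=0$. For $\lambda\ne0$ and large $m$, the contribution of $\Gamma_m$ to the $p$th power of the norm is at least a positive constant, depending on $\lambda$, times
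\[
2^{-m}\sum_{z\in\Gamma_m,\ |z-\lambda|\le|\lambda|/2}\frac{N_m^{-2}}{|z-\lambda|^2}\gtrsim2^{-m}\log N_m\longrightarrow\infty .
\]
Indeed, each dyadic annulus around $\lambda$ with radius between a fixed large multiple of $1/N_m$ and $|\lambda|/2$ contributes a fixed positive amount to the sum. This proves the claim.

Suppose now that $T_kP=P\Lambda$ with all $\lambda_i\in H$, and let $\sigma:=kP\in\ell^q$. By the claim, $\sigma_i=0$ whenever $|\lambda_i|\le1$. For $n\in U$, it follows that $|P_{ni}|=b_n|\sigma_i|/|\lambda_i-a_n|\le b_n|\sigma_i|$. Hence
\[
1=(PP^{-1}e_n)_n\le b_n\|\sigma\|_q\|P^{-1}\|\qquad(n\in U).
\]
This is impossible, because $b_n\to0$ along $U$. \qed

\section{Proof of Theorem \ref{thm:poles}}\label{sec:poles}
Write $\alpha_n:=|a_n|$, $\beta_n:=|\lambda_n|$ and $d_n:=\alpha_n+\beta_n$. By \eqref{sector},
\begin{equation}\label{angle}
|a_n-\lambda_j|\ge\cos\theta\,\max(\alpha_n,\beta_j),\qquad\text{so}\qquad|a_n-\lambda_j|\asymp\alpha_n+\beta_j .
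\end{equation}
A bounded separated sequence has a uniformly bounded number of terms in each annulus $\rho/2<|z|\le\rho$. It therefore tends to zero, and its moduli uniformly exponentially decay when put in nonincreasing order.

We need two lemmas and a proposition. The first lemma estimates the products of Proposition~\ref{prop:inv}, now with $\mathcal I=\N$.

\begin{lemma}\label{lem:prod}
Suppose that $(a_n)$ and $(\lambda_n)$ are separated and ordered as in Theorem~\ref{thm:poles}. Put
\[
\chi_n:=\prod_{m<n}\max\Bigl(1,\frac{\alpha_n}{\beta_m}\Bigr)\prod_{m>n}\max\Bigl(1,\frac{\beta_m}{\alpha_n}\Bigr),
\]
and define $\tilde\chi_n$ by exchanging $\alpha$ and $\beta$. Then the limits $\pi_n$ and $\tilde\pi_n$ exist, and
\[
|\pi_n^F|\lesssim|\pi_n|\asymp w_n\chi_n,\qquad|\tilde\pi_n^F|\lesssim|\tilde\pi_n|\asymp\tilde\chi_n/w_n .
\]
\end{lemma}

The second lemma turns boundedness into exponential decay.

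\begin{lemma}\label{lem:decay}
Let $(\alpha_n)$ and $(\beta_n)$ be any positive nonincreasing sequences, let $d_n=\alpha_n+\beta_n$, and let $u_n>0$. Suppose that a bounded matrix $Z$ satisfies
\[
|Z_{nj}|\gtrsim\Phi_{nj}:=\frac{u_n}{u_j}\,\frac{d_j}{\alpha_n+\beta_j}.
\]
Then $(u_n)$ and $(d_n/u_n)$ uniformly exponentially decay.
\end{lemma}

The proposition makes no assumption on the ordering.

\begin{proposition}\label{prop:first}
Assume \eqref{sector}, and let $T_k$ be similar to $\diag(\lambda_n)$ with all $\lambda_n\in H$. Then \textup{(P1)} holds. When the systems are ordered by nonincreasing $|a_n|$, the sequences $(|b_n|)$ and $(|a_n/b_n|)$ uniformly exponentially decay.
\end{proposition}

\subsection{Proofs of Lemmas \ref{lem:prod} and \ref{lem:decay}}
\begin{proof}[Proof of Lemma \ref{lem:prod}]
The limits exist because $a,\lambda\in\ell^1$. Each product is a quotient of two products of the form $\prod_m(z-z_m)$. In each of them, $|z-z_m|\ge\delta\max(|z|,|z_m|)$ for a fixed $\delta\in(0,1)$, and $(z_m)$ is $a$ or $\lambda$.

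Let $\zeta_m$ be whichever of $z/z_m$ and $z_m/z$ has modulus at most one. Then $|z-z_m|/\max(|z|,|z_m|)=|1-\zeta_m|\ge\delta$, so $\bigl|\log|1-\zeta_m|\bigr|\le|\zeta_m|/\delta$. The uniform exponential decay of $(|z_m|)$ gives $\sum_m|\zeta_m|\lesssim1$, uniformly in $z$. Therefore
\[
|\pi_n^F|\asymp\prod_{m\in F\setminus\{n\}}\frac{\max(\alpha_n,\beta_m)}{\max(\alpha_n,\alpha_m)}
=w_n\prod_{m<n}\max\Bigl(1,\frac{\alpha_n}{\beta_m}\Bigr)\prod_{m\in F,\,m>n}\max\Bigl(1,\frac{\beta_m}{\alpha_n}\Bigr).
\]
The estimate for $\tilde\pi_n^F$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
For some $L$, all columns of $\Phi$ (if $p\le2$) or all rows of $\Phi$ (if $p\ge2$) have $\ell^2$ norm at most $L$. In particular, $\Phi_{nj}\le L$. If $m$ lies between $n$ and $j$, in either order, then
\[
\frac{\Phi_{nm}\Phi_{mj}}{\Phi_{nj}}=1+\frac{(\alpha_m-\alpha_n)(\beta_j-\beta_m)}{(\alpha_n+\beta_m)(\alpha_m+\beta_j)}\ge1 .
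\]
Summing over such $m$ gives $|n-j|\,\Phi_{nj}^2\le\sum_m\Phi_{nm}^2\Phi_{mj}^2\le L^4$. Thus $\Phi_{nj}\le1/2$ once $|n-j|\ge4L^4$. Repeated use of $\Phi_{nj}\le\Phi_{nm}\Phi_{mj}$ now yields $\Phi_{nj}\lesssim r^{|n-j|}$ for some $r<1$. Finally, $\Phi_{nj}\ge u_n/u_j$ for $n\ge j$, and $\Phi_{nj}\ge(d_j/u_j)/(d_n/u_n)$ for $n\le j$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:first}}
By Theorem~\ref{thm:main}, (D) holds with $U=\N$. Hence all $b_n\ne0$, and \eqref{sep} and \eqref{sector} show that $(a_n)$ is separated. Order it by nonincreasing modulus. Lemma~\ref{lem:decay}, applied to $Z=I+C$ with $u_n=|b_n|$ and both monotone sequences equal to $(|a_n|)$, gives the two decay statements. In particular, $b\in\ell^1$ and $(b_n/a_n)$ is unbounded.

Let $T_kP=P\Lambda$, $Q:=P^{-1}$ and $\sigma_j:=kPe_j$. Put $v(z):=(b_n/(z-a_n))_n$. An eigenvector $x$ of $T_k$ with eigenvalue $z\in H$ satisfies $x=(kx)\,v(z)$. Since $v(0)$ is unbounded, the $\lambda_j$ are nonzero. They are also pairwise distinct, because each eigenspace is one-dimensional, and
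\begin{equation}\label{Pcol}
Pe_j=\sigma_jv(\lambda_j),\qquad\sigma_j\ne0 .
\end{equation}
For $i\ne j$, the projection $x\mapsto(Qx)_jPe_j$ maps $v(\lambda_j)-v(\lambda_i)$ to $v(\lambda_j)$. Comparing entries and using \eqref{angle}, we get
\[
\|v(\lambda_j)\|\le\|P\|\|Q\|\,\|v(\lambda_j)-v(\lambda_i)\|\le\|P\|\|Q\|\,\frac{|\lambda_i-\lambda_j|}{\beta_i\cos\theta}\,\|v(\lambda_j)\| .
\]
So $(\lambda_n)$ is separated. \qed

\subsection{Proof of necessity}
We keep the notation of the last proof, and let $\tau:=Qb$. Since $b\in\ell^1$, for nonzero $z\notin\{a_n\}$ we have
\[
f(z):=1-kv(z)=1-\sum_n\frac{k_nb_n}{z-a_n},\qquad(z-T_k)v(z)=f(z)b .
\]
Thus the zeros of $f$ are exactly the $\lambda_j$. Applying $Q$ gives $(z-\lambda_j)(Qv(z))_j=f(z)\tau_j$. Differentiating at $\lambda_j$ and using \eqref{Pcol}, we obtain
\begin{equation}\label{st}
\sigma_j\tau_jf'(\lambda_j)=1 .
\end{equation}
In particular, the zeros are simple. Also $k_n\ne0$, since otherwise $T_ke_n=a_ne_n$.

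The function $\Psi(\zeta):=f(1/\zeta)\prod_n(1-a_n\zeta)$ extends to an entire function with $\Psi(0)=1$ and
\[
|\Psi(\zeta)|\le\Bigl(1+|\zeta|\sum_n|k_nb_n|\Bigr)\prod_n(1+\alpha_n|\zeta|).
\]
It has order zero, since $(\alpha_n)$ decays exponentially. It does not vanish at $1/a_n$, since $k_nb_n\ne0$. Hadamard's factorization theorem gives $\Psi(\zeta)=\prod_n(1-\lambda_n\zeta)$, that is,
\[
f(z)=\prod_n\frac{z-\lambda_n}{z-a_n}.
\]
Taking the residue at $a_n$ and using \eqref{st}, we find
\begin{equation}\label{gains}
k_nb_n=-(a_n-\lambda_n)\pi_n,\qquad\sigma_n\tau_n=(\lambda_n-a_n)\tilde\pi_n .
\end{equation}

By \eqref{Pcol}, \eqref{Q} and \eqref{gains}, $P_{nn}Q_{nn}=\pi_n\tilde\pi_n$. By Lemma~\ref{lem:prod}, $|P_{nn}Q_{nn}|\asymp\chi_n\tilde\chi_n$. Now $|P_{nn}|\le\|P\|$ and $|Q_{nn}|\le\|Q\|$, while $\chi_n,\tilde\chi_n\ge1$. So all four of these quantities are comparable to $1$. It follows that
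\[
|\sigma_n|\asymp g_n,\qquad|\tau_n|\asymp|b_n|/w_n,\qquad|k_n|\asymp g_nw_n,
\]
and hence
\[
|P_{nj}|\asymp\frac{|b_n|}{|b_j|}\,\frac{d_j}{\alpha_n+\beta_j},\qquad
|Q_{nj}|\asymp\frac{|b_n|/w_n}{|b_j|/w_j}\,\frac{d_j}{\beta_n+\alpha_j}.
\]
Lemma~\ref{lem:decay} applied to $P$ gives (P2). Applied to $Q$, with $\alpha$ and $\beta$ exchanged, it gives (P3). \qed

\subsection{Proof of sufficiency}
Assume (P1)--(P3). Since $w_{n+1}/w_n=\beta_n/\alpha_n$, conditions (P2) and (P3) together give
\[
\frac{|b_{n+1}|}{|b_n|}\lesssim\min\Bigl(1,\frac{\beta_n}{\alpha_n}\Bigr)\asymp\frac{\beta_n}{d_n},\qquad
\frac{g_{n+1}}{g_n}\lesssim\min\Bigl(1,\frac{\alpha_n}{\beta_n}\Bigr)\asymp\frac{\alpha_n}{d_n}.
\]
Using (P2) again, there is an $r<1$ such that, for $m>n$,
\begin{equation}\label{strong}
\frac{|b_m|}{|b_n|}\lesssim r^{m-n}\frac{\beta_n}{d_n},\qquad\frac{g_m}{g_n}\lesssim r^{m-n}\frac{\alpha_n}{d_n}.
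\end{equation}
Multiplying these yields $d_m\lesssim r^{2(m-n)}\min(\alpha_n,\beta_n)$. Hence $\chi_n,\tilde\chi_n\lesssim1$, and Lemma~\ref{lem:prod} gives $|\pi_n^F|\lesssim w_n$ and $|\tilde\pi_n^F|\lesssim1/w_n$.

For the matrix $P$ of \eqref{PP}, the estimates \eqref{angle} and \eqref{strong} give
\[
|P_{nj}|\lesssim\frac{|b_n|}{|b_j|}\frac{d_j}{\beta_j}\lesssim r^{n-j}\quad(n>j),\qquad
|P_{nj}|\lesssim\frac{g_j}{g_n}\frac{d_n}{\alpha_n}\lesssim r^{j-n}\quad(n<j).
\]
So $P$ is bounded and has null columns. The substitution $(\alpha,\beta,|b|,w)\mapsto(\beta,\alpha,|b|/w,1/w)$ exchanges (P2) with (P3), and turns the estimate for $|P_{nj}|$ into one for $|P^\sharp_{nj}|$. Thus $P^\sharp$ has the same properties. Proposition~\ref{prop:inv} now shows that $T_{k(\lambda)}$ is similar to $\Lambda$. Finally, $|k_n(\lambda)|\lesssim g_nw_n$, which is summable by (P3). \qed

\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}
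\subsection{Proof of item 1}
If $\|e^{tT_k}\|\le L$ for all $t\ge0$, then $\|(a_j-T_k)^{-1}\|\le L/y_j$ for $j\in U$. The derivation of \eqref{res} used only the existence of these resolvents. So the nondegeneracy conditions in (D) hold, and every column of $C$ has norm at most $L$. On $\ell^1$ this means that $C$ is bounded. By Theorem~\ref{thm:main}, (D) implies feedback diagonalizability, which in turn implies stabilizability. \qed

\subsection{Proof of item 2}
Let $1<p<\infty$. The example uses widely separated time scales. On a tree of depth $h$ the matrix $C$ has norm $\gtrsim h^{1/p}$, but at any given time only one branch of one tree contributes appreciably to the off-diagonal part of the semigroup.

\medskip\noindent\emph{The ensemble.} For each $h\ge1$, take a complete binary tree with $2^h$ leaves. Number the nodes by $\N$, one tree after another, listing each node before its left subtree and that subtree before the right one. Each node and its descendants then form an interval of $\N$ that starts at the node.

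Write $m\prec n$ if $m$ is a strict ancestor of $n$. Let $o(n)$ be the root and $h(n)\le n$ the depth of the tree containing $n$. Let $\nu_n$ be the number of leaves in the subtree rooted at $n$. Put $\eta:=10^{-3}$ and $\rho_n:=\eta^{n^2}$ for $n\ge0$, and set
\[
\omega_n:=\rho_{o(n)-1}+\sum_{m\prec n}\varsigma(m,n)\rho_m ,
\]
where $\varsigma(m,n)$ is $1$ or $2$ according as $n$ lies in the left or right subtree of $m$. Then, for $n\ne j$,
\begin{equation}\label{geom}
\rho_n\le\omega_j-\omega_n\le3\rho_n\ \text{ if }n\prec j,\qquad|\omega_j-\omega_n|\ge\rho_{n-1}/2\ \text{ otherwise}.
\end{equation}
For the second bound, note that the difference is at least $\rho_m/2$ for some $m\le n-1$. If the nodes lie in one tree, $m$ is their last common ancestor, possibly $j$ itself. If they lie in different trees, $m=\min(o(n),o(j))-1$.

Define
\[
a_n:=\rho_{n+1}+\ii\omega_n,\qquad
b_n:=\begin{cases}4^{h(n)}\rho_{n+1}&\text{if $n$ is a leaf},\\4^{h(n)}\rho_n\nu_n^{-1/q}&\text{otherwise}.\end{cases}
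\]
Then $b_n\le4^n\rho_n$, so $b\in\ell^1$. The number $\gamma_j=\re a_j/b_j$ equals $4^{-h(j)}$ at a leaf, and $4^{-h(j)}\eta^{2j+1}\nu_j^{1/q}\le4^{-h(j)}$ at any other node. Hence $\sum_j\gamma_j\le2$. By \eqref{geom},
\begin{equation}\label{far}
\sum_{j\ne n,\ n\not\prec j}\frac{b_n\gamma_j}{|\omega_n-\omega_j|}\le4^{n+1}\eta^{2n-1}.
\end{equation}

\medskip\noindent\emph{Condition \textup{(D)} fails.} Let $x$ be the indicator of the leaves of the $h$th tree, and let $n$ be a node of that tree that is not a leaf. For each leaf $j\succ n$ we have $|a_n-a_j|\le4\rho_n$, so $\im C_{nj}\ge\nu_n^{-1/q}/16$. By \eqref{far}, the other leaves contribute at most $16\eta$ to $|(Cx)_n|$. Thus $|(Cx)_n|\ge\nu_n^{1/p}/32$.

The numbers $\nu_n$ for these nodes sum to $h2^h$, while $\|x\|_p^p=2^h$. So $\|C\|\ge h^{1/p}/32$ for every $h$. By Theorem~\ref{thm:main}, the ensemble is not feedback diagonalizable.

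\medskip\noindent\emph{The feedback.} Let $\lambda_n:=-\bar a_n$, and let $M$ be the matrix \eqref{M}. Write $M=I+J+Z$, where $J$ consists of the entries $M_{nj}$ for which $j$ is a leaf and $n\prec j$. By \eqref{geom}, $|J_{nj}|\le2\nu_n^{-1/q}$. The rows of $J$ therefore have $\ell^q$ norm at most $2$. Since $q<\infty$, its columns have uniformly bounded $\ell^1$ norms. Moreover, $JDJ=0$ for every diagonal matrix $D$.

If $n\prec j$ and $j$ is not a leaf, then $|Z_{nj}|\le2\eta^{2j+1}$. Together with \eqref{far}, this gives
\[
\sum_{n,j}|Z_{nj}|\le2\sum_n4^{n+1}\eta^{2n-1}+\sum_j2j\eta^{2j+1}<\frac16 .
\]
The matrix $I-J$ maps $\ell^p$ to $\ell^\infty$ with norm at most $3$. Hence
\[
V:=M(I-J)=I+Z(I-J)
\]
satisfies $\|V-I\|\le1/2$ on $\ell^p$, and is invertible.

Next, put
\[
T^0:=(I+J)\Lambda(I-J)=\Lambda+J\Lambda-\Lambda J .
\]
This matrix is block diagonal, with one finite block for each tree. It is bounded because $|\lambda_j-\lambda_n|\le4\rho_n$ for $n\prec j$. With $\sigma:=-2\gamma\in\ell^1$ we have $M\Lambda=AM+b\sigma$. So, on finitely supported vectors and then by density on $\ell^p$,
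\[
VT^0=M\Lambda(I-J)=AV+b\,\sigma(I-J).
\]
Therefore $k:=\sigma(I-J)V^{-1}\in X^*$ satisfies $T_k=VT^0V^{-1}$.

\medskip\noindent\emph{Stability.} Computing block by block,
\[
e^{tT^0}=e^{t\Lambda}+Y,\qquad Y_{nj}:=J_{nj}(e^{t\lambda_j}-e^{t\lambda_n}).
\]
Fix $t>0$, and let $m\ge0$ be the least integer with $t\rho_{m+1}<1$. The nonzero entries of $Y$ have $n\prec j$, and fall into three groups.
\begin{enumerate}
\item \emph{Entries with $n>m$.} Here $|e^{t\lambda_j}-e^{t\lambda_n}|\le4t\rho_n$. Summing the $\ell^q$ norms of the rows bounds this part by $8t\sum_{n>m}\rho_n\le16$.
\item \emph{Entries with $j<m$.} Here $t\rho_m\ge1$, so $|e^{t\lambda_j}-e^{t\lambda_n}|\le2e^{-t\rho_{j+1}}\le2\rho_m/\rho_{j+1}$. Summing the norms of the columns bounds this part by a constant times $\sum_{j<m}\rho_m/\rho_{j+1}\le2$.
\item \emph{Entries with $n\le m\le j$.} By the interval property, $n=m$ or $n\prec m$. These nodes form a chain, so their sets of leaves are nested. Let $\mathcal L_i$ be the set of leaves of the node of the chain with $\nu_n=2^i$, and let $\mathcal L_i=\emptyset$ if there is no such node. For $x\in\ell^p$, let $\xi_i$ be the $\ell^p$ norm of $x$ on $\mathcal L_i\setminus\mathcal L_{i-1}$. By H\"older's inequality, the row of that node, applied to $x$, has modulus at most
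\[
4\cdot2^{-i/q}\sum_{j\in\mathcal L_i}|x_j|\le4\sum_{l\le i}2^{-(i-l)/q}\xi_l .
\]
Young's inequality bounds this part by $4/(1-2^{-1/q})$.
\end{enumerate}
Hence $\sup_{t\ge0}\|e^{tT^0}\|<\infty$. Each block of $T^0$ has its eigenvalues in the open left half-plane, and finitely supported vectors are dense in $\ell^p$. So $e^{tT^0}x\to0$ for every $x\in\ell^p$. Both properties pass to the similar operator $T_k$. \qed

\section{Conclusion}
Feedback diagonalizability of a single-input ensemble is equivalent to condition (D) whenever $p<2$ or the strictly stable eigenvalues form a porous set. For eigenvalues in a sector of the form \eqref{sector}, Theorem~\ref{thm:poles} also lists every pole sequence in $H$ that can be assigned in diagonal form. This replaces the separate necessary and sufficient conditions of \cite{BC} by one equivalence. Theorem~\ref{thm:gap} shows that, for complex ensembles on $\ell^p$ with $1<p<\infty$, diagonalization is strictly more demanding than stabilization.

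Three problems are not settled here: finding the condition that must be added to (D) for $p\ge2$ when the stable spectrum is not porous, describing all assignable poles without the sector assumption, and treating several inputs.

\end{document}
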